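# On the Limits of LASSO Standard Errors under Lattice Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Osborne, Presnell and Turlach (2000) used convex duality to derive standard errors for LASSO estimates. We determine how far any formula or resampling scheme can improve on theirs, uniformly over the true coefficients, when the errors have a known lattice distribution with finite fourth moment. The task is to estimate the larger of the LASSO and least squares standard errors of one coefficient to within a factor $m^\alpha$, where $m$ is the number of regressors. For the least favourable full-rank design and fixed tuning parameter, the best guaranteed probability of success tends to $1/\lceil 1/(8\alpha)\rceil$, provided $1/(8\alpha)$ is not an integer. A guess that ignores the responses does equally well. Indeed, for any $\eta>0$ there are designs on which no test can tell whether the LASSO standard error is below the least squares one or exceeds it by a factor $m^{1/4-\eta}$. For symmetric two-point errors we obtain a factor of order $(m/\log m)^{1/4}$. These designs are ill-conditioned and the true coefficients are unrestricted. For the penalised LASSO with two-point symmetric errors, a simple mean-shift regression already gives the exponent $1/8$.

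KEY WORDS AND PHRASES. Bootstrap, Convex Programming, Extended Formulation, Lattice Distribution, Minimax Lower Bound, Penalised Regression, Standard Error.

## 1 Introduction

Suppose that we observe $y=X\beta^\circ+\varepsilon$, where $X$ is a fixed $n\times m$ matrix of rank $m$. The errors are independent and identically distributed, with mean zero and variance $\sigma^2>0$. The LASSO estimate $\beta^*$ (Tibshirani, 1996) solves either the constrained problem

$$\underset{\beta}{\text{minimise}}\quad \tfrac12\|y-X\beta\|^2\quad\text{subject to}\quad\|\beta\|_1\le t \tag{1.1}$$

or the penalised problem

$$\underset{\beta}{\text{minimise}}\quad \tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1. \tag{1.2}$$

Throughout, $t$ and $\lambda$ are positive and non-random.

Put $A=X^TX$. From the dual of (1.1), Osborne *et al.* (2000) obtain the covariance estimate

$$(A+W)^{-1}A(A+W)^{-1}\hat\sigma^2, \tag{1.3}$$

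where $W$ is a positive semidefinite matrix of rank one computed from the fit. They also ask whether standard errors are a suitable summary of uncertainty for the LASSO. Since (1.3) never exceeds $A^{-1}\hat\sigma^2$, it always reports that the LASSO is at most as variable as least squares. One might hope for a better method which at least warns when that report is badly wrong.

For fixed $m$, the limiting distribution of the penalised estimate was found by Knight and Fu (2000), and Chatterjee and Lahiri (2011) give a bootstrap variance estimate that is consistent at each fixed $\beta^\circ$. For normal errors in high dimension, Bellec and Zhang (2021) derive variance identities from Stein's formula. The work closest to ours is that of Leeb and Pötscher (2006) and Pötscher and Leeb (2009), who show that the risk and the distribution of shrinkage estimators cannot be estimated uniformly consistently. Their arguments use local alternatives in fixed dimension, where the uncertainty left unresolved is on the scale of one least squares standard error. They do not exclude a method that detects much larger standard errors.

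In this paper we show that no such method exists when the errors lie on a lattice and have a finite third moment, even if their distribution is known exactly. We construct designs on which the data cannot distinguish a LASSO standard error below that of least squares from one that is $m^{1/4-\eta}$ times as large. With a finite fourth moment the exponent $1/4$ is optimal, and we find the limiting minimax probability of estimating the standard error to within a given power of $m$. These results hold for both (1.1) and (1.2). They cover, for instance, centred binomial and Poisson errors and normal errors rounded to any fixed grid. They are worst-case results, and their proofs use ill-conditioned designs and large true coefficients.

Section 2 formulates the estimation problem and bounds the range of possible standard errors. Section 3 shows how lattice errors allow a LASSO coefficient to compute a prescribed convex function of the data. The lower bounds are proved in Section 4, and Section 5 gives an elementary example. An approximation argument is deferred to the appendix.

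## 2 The variability of a LASSO coefficient

We concentrate on the first coefficient. Let

$$s=\operatorname{sd}(\beta_1^*),\qquad s_0=\sigma\sqrt{(A^{-1})_{11}},\qquad \rho=\rho(\beta^\circ)=s/s_0 .$$

Thus $s_0$ is the least squares standard error. We regard $F=\sigma\beta_1^*/s_0$ as a function of $\varepsilon$, so that $\rho=\operatorname{sd}(F)/\sigma$.

If $\beta$ and $\beta'$ are the solutions for responses $y$ and $y'$, the optimality conditions of either problem give

$$\|X(\beta-\beta')\|^2\le (y-y')^TX(\beta-\beta').$$

Hence the fitted vector is a 1-Lipschitz function of $y$. Moreover, $F$ is the inner product of the fitted vector with the unit vector $XA^{-1}e_1/\sqrt{(A^{-1})_{11}}$. It follows that $F$ is 1-Lipschitz. It depends on $\varepsilon$ only through $\Pi\varepsilon$, where $\Pi$ is the orthogonal projection onto the column space of $X$.

For normal errors the Poincaré inequality now gives $\rho\le1$. Kur *et al.* (2023) use Lipschitz concentration in a similar way for general convex constraints. Dimension-free concentration requires a Poincaré inequality, however (Gozlan *et al.*, 2015), and a lattice distribution has none. The following substitute will be used only to show that our lower bounds are sharp. Its proof combines two standard tools, infimal convolution and the Efron–Stein inequality.

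**Lemma 2.1.** *If $\mu_4=E\varepsilon_1^4<\infty$, then $\rho\le3(m\mu_4/\sigma^4)^{1/4}$.*

*Proof.* Let $L=(8m\mu_4)^{1/4}$ and

$$G(x)=\min_w\{F(w)+\|x-w\|^2/(2L)\}.$$

Then $0\le F-G\le L/2$. If $w$ attains the minimum, then $p=(x-w)/L$ satisfies $\|p\|\le1$ and $\Pi p=p$, so that $p_i^2\le\Pi_{ii}$. Using the trial point $w+(I-\Pi)d$ gives

$$G(x+d)-G(x)\le p^Td+\|\Pi d\|^2/(2L).$$

Take $x=\varepsilon$, let $\varepsilon'$ be an independent copy, and put $\Delta_i=\varepsilon_i'-\varepsilon_i$ and $V=\sum_i\Pi_{ii}\Delta_i^4$. Then $EV=m(2\mu_4+6\sigma^4)\le L^4$, and $\sum_ip_i^2\Delta_i^2\le V^{1/2}$ by the Cauchy–Schwarz inequality.

The Efron–Stein inequality (Boucheron *et al.*, 2013, Theorem 3.1) states that

$$\operatorname{Var}G(\varepsilon)\le\sum_iE\{G(\varepsilon+\Delta_ie_i)-G(\varepsilon)\}_+^2 .$$

By Minkowski's inequality,

$$\operatorname{sd}(G)\le(EV^{1/2})^{1/2}+(EV)^{1/2}/(2L)\le 3L/2.$$

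Finally $\operatorname{sd}(F-G)\le L/4$, and $\tfrac74\,8^{1/4}<3$. □

A *procedure* $\hat s$ is any possibly randomised function of $y$. It may use the design, the tuning parameter and the error distribution. For either form of the LASSO and for $\alpha>0$, define

$$p_m(\alpha)=\inf\ \sup_{\hat s}\ \inf_{\beta^\circ}\ P\left(m^{-\alpha}\le\frac{\hat s}{\max(s,s_0)}\le m^\alpha\right), \tag{2.1}$$

where the outer infimum is over designs with $m$ linearly independent columns and over values of the tuning parameter.

Replacing $s$ by $\max(s,s_0)$ only makes the task easier, because very small standard errors need not be resolved. For normal errors the task is trivial: $\hat s=s_0$ is exact and $p_m(\alpha)=1$.

## 3 Convex programming and the LASSO

The errors are called *lattice* if they take values in a translate of a multiple of $\mathbb Z$. After rescaling, we may then write $\varepsilon_i=\xi_i-E\xi_i$, where $\xi_i$ is integer-valued with maximal span one.

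We call a design *admissible* if it is square and invertible, with columns of unit length. For such a design every mean vector has the form $X\beta^\circ$.

Our first step is to realise a general quadratic programme as a LASSO; see Jaggi (2013) for a related deterministic reduction. Here the reduction must tolerate noise in every row, and the auxiliary rows must carry no information about the unknown mean.

**Lemma 3.1.** *Let $\mathcal P\subset\mathbb R^k$ be a non-empty bounded polyhedron defined by $k'$ inequalities. Write its points as $x=(x',x'')$ with $x'\in\mathbb R^d$, and fix a vector $c$. Let $\phi(z)$ be the first coordinate of $x'$ at a minimiser of*

$$\tfrac12\|z-x'\|^2+c^Tx''\quad\text{over }\mathcal P. \tag{3.1}$$

*Let $\mathcal M\subset\mathbb R^d$ be finite, let $\eta>0$ and let $m\ge k+k'+2$. Then there are an admissible $m\times m$ design, values $t$ and $\lambda$, a vector $y^\circ$ and a constant $c_0$ with the following property. If $\mu\in\mathcal M$ and $y=y^\circ+(\mu,0)+\varepsilon$, then for both (1.1) and (1.2),*

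$$E\big\{F-c_0-\phi\big(\mu+(\varepsilon_1,\dots,\varepsilon_d)\big)\big\}^2\le\eta .$$

The proof is in Appendix A.

Next we need a polytope with a vertex above every integer in a long interval. A polyhedron has *size* at most $k$ if it is the projection of a system with at most $k$ variables and $k$ linear inequalities. Define $h(i)=1$ if $i\equiv0$ or $1\pmod 4$, and $h(i)=-1$ otherwise. Let

$$Q_J=\operatorname{conv}\{(i,\,h(i),\,i(i-1)):\ i\in\mathbb Z,\ 1-2^J\le i\le2^J\}.$$

Part (a) below uses the reflection technique of Ben-Tal and Nemirovski (2001) and Kaibel and Pashkovich (2011), which Bogomolov *et al.* (2015) applied to integer points on a parabola.

**Lemma 3.2.** *For $J\ge2$ the following hold:*

*(a) $Q_J$ has size $O(J)$.*

*(b) If $z$ is an integer with $|z|<2^J$ and $(w,g,v)\in Q_J$, then*

$$\frac12\Big(z-\frac w2\Big)^2+\frac{v+w}{8}\ \ge\ \frac{z^2}{4}+\frac{2|w-z|+|g-h(z)|}{32}, \tag{3.2}$$

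*with equality at $(z,h(z),z(z-1))$.*

*Proof.* (a): Since $h$ has period four, the affine map

$$(w,g,v)\mapsto\big(w+2^J,\ g,\ v+2^{J+1}w+2^J(2^J-1)\big)$$

takes $Q_J$ onto the convex hull $Q'$ of the points with $1\le i\le2^{J+1}$. Both $h(i)$ and $i(i-1)$ are unchanged by $i\mapsto1-i$. Therefore

$$Q_{J+1}=\{(w,g,v):\ 1-\bar w\le w\le\bar w\ \text{ for some }(\bar w,g,v)\in Q'\}.$$

Indeed, the right-hand side is convex and contains $Q'$ and its reflection, and each of its points lies between a point of $Q'$ and the reflection of that point. Each step adds a bounded number of variables and inequalities.

(b): Bound the first term below by its tangent at $w=z$, namely $z^2/8-y_z(w)$ with $y_z(w)=z(w-z)/4$. The left-hand side becomes an affine function whose value at vertex $i$ is $z^2/4+(i-z)^2/8$. For integers,

$$2|i-z|+|h(i)-h(z)|\le4(i-z)^2.$$

Thus the affine function dominates the right-hand side at every vertex. As the right-hand side is convex, it does so throughout $Q_J$. □

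Inequality (3.2) holds $(w,g)$ exactly at $(z,h(z))$, even when a term of small slope is added to the objective. This allows a further variable to read off a function of the data without disturbing the other fitted values. Write $[x]_b=\max\{-b,\min(x,b)\}$, and let $h$ act on vectors componentwise.

**Theorem 3.3.** *Suppose that the errors are lattice. For each $N$, let $T:\mathbb R^N\times\mathbb R^N\to\mathbb R$ be convex and 1-Lipschitz for the $l^1$ norm, with a polyhedral epigraph of size $O(N)$. Let $b\to\infty$ with $b\le N$.*

*There is a constant $C$ such that, whenever $m\ge CN\log N$, one can choose an admissible $m\times m$ design, values $t$ and $\lambda$, and a true coefficient vector $\beta^\circ(\mu)$ for each $\mu\in\mathbb Z^N$ with $\|\mu\|_\infty\le N^5$, for which the following hold:*

*(a) Up to a translation not depending on $\mu$, the response consists of $z=\mu+\xi$ and $m-N$ further independent errors.*

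*(b) For both (1.1) and (1.2), and for some constant $c_0$,*

$$F=c_0+\left[\frac{T(z,h(z))}{128\,b}\right]_b+o(1), \tag{3.3}$$

*where the remainder tends to zero in mean square as $N\to\infty$, uniformly in $\mu$.*

*Proof.* Let $J$ be the least integer with $2^J>2N^5$, and let $z_0=\varepsilon_0-2b$ be one more observation. Minimise

$$\frac12(z_0-u)^2+\sum_{i=1}^N\left\{\frac12\Big(z_i-\frac{w_i}{2}\Big)^2+\frac{v_i+w_i}{8}\right\}+\frac{\{T(w,g)-128\,bu\}_+}{32}$$

subject to $|u|\le b$ and $(w_i,g_i,v_i)\in Q_J$ for all $i$.

After introducing an epigraph variable for the last term, this is a problem of the form (3.1), with $x'=(u,w/2)$ and size $O(N\log N)$. It can be made bounded by truncating the epigraph and confining the auxiliary variables to a box containing a lift of each vertex. We apply Lemma 3.1 with $\eta=1/N$. This gives (a), and it remains to find the optimal $u$.

Suppose that $|\varepsilon_0|\le b$ and $\max_i|\xi_i|\le N^5$. By (3.2) and the Lipschitz property of $T$, the choice $w=z$, $g=h(z)$, $v_i=z_i(z_i-1)$ is optimal for every fixed $u$. Writing $\tau=T(z,h(z))/(128b)$, we are left to minimise

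$$\tfrac12(z_0-u)^2+4b(\tau-u)_+\quad\text{over }|u|\le b.$$

The unrestricted minimiser is the point of $[\varepsilon_0-2b,\varepsilon_0+2b]$ nearest to $\tau$. That interval contains $[-b,b]$, so the restricted minimiser is $[\tau]_b$.

In all other cases $|u-[\tau]_b|\le2b$. Hence

$$E(u-[\tau]_b)^2\le4b^2\{P(|\varepsilon_0|>b)+N^{-9}E\xi_1^2\}\to0.\qquad\square$$

## 4 Lower bounds for standard errors

We use Le Cam's method of comparing mixtures. For a prior $\pi_k$ on $\beta^\circ$, let $P_k$ be the resulting distribution of $y$, and let $d_{TV}$ denote total variation distance. The ratio $\rho(\beta^\circ)$ is always computed with $\beta^\circ$ held fixed.

### 4.1 The general lattice case

We need two classical facts (Petrov, 1975, Chapters V and VII). Suppose that $E|\xi_1|^3<\infty$, and let $Z$ be the standardised sum of $R$ copies of $\xi_1$. Then

$$\sup_x|P(Z\le x)-\Phi(x)|=O(R^{-1/2}), \tag{4.1}$$

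$$\sup_x|\sigma\sqrt R\,P(Z=x)-\Phi'(x)|=O(R^{-1/2}). \tag{4.2}$$

Here $\Phi$ is the standard normal distribution function, and in (4.2) $x$ ranges over the lattice of $Z$.

The construction has two ingredients. A wide prior makes the individual observations uninformative, so that only certain group totals matter. A few of these totals are then raised to just below the detection threshold known from sparse normal means problems (Ingster and Suslina, 2003; Donoho and Jin, 2004). The change cannot be detected, yet it multiplies the probability that a sum of maxima crosses a higher threshold by nearly $m^{1/2}$.

**Theorem 4.1.** *Suppose that the errors are lattice with $E|\varepsilon_1|^3<\infty$. Fix $\eta>0$ and $0<a_1<\dots<a_K<1/4$. For all large $m$ there are an admissible $m\times m$ design, values $t$ and $\lambda$, and finitely supported priors $\pi_0,\dots,\pi_K$ such that, for both (1.1) and (1.2):*

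*(a) $\rho\le\eta$ throughout the support of $\pi_0$.*

*(b) $m^{a_k-\eta}\le\rho\le m^{a_k+\eta}$ throughout the support of $\pi_k$, for $1\le k\le K$.*

*(c) $\max_k d_{TV}(P_k,P_0)\to0$ as $m\to\infty$.*

*Proof.* Fix $\gamma>0$ with $6\gamma<\min(\eta,a_1)$ and $\gamma<1/2-2a_K$. Put

$$R=\lfloor m^{1/(1+2\gamma)}\rfloor,\quad M=\lfloor R^\gamma\rfloor,\quad B=\lceil\gamma^{-2}\rceil,\quad q=\sqrt{2\log M},\quad N=KBMR.$$

Then $N\log N=o(m)$. Constants below may depend on $\gamma$, $K$ and the error distribution.

*The design.* Divide the $N$ coordinates into groups of size $R$, indexed by $k\le K$, $l\le B$ and $j\le M$. Let $S_{klj}(w)$ be the sum of $w_i-E\xi_1$ over a group. With $b=R^{a_K}$, define

$$T_k(w)=\Big\{\sum_{l=1}^B\max_{j\le M}S_{klj}(w)-B(1+\gamma)q\sigma\sqrt R\Big\}_+,\qquad T(w,g)=\sum_{k=1}^K bR^{a_k-1/2}\,T_k(w).$$

The weights are at most one and the groups are disjoint. Hence $T$ is convex and 1-Lipschitz for the $l^1$ norm. Its epigraph has size $O(N)$, using one variable for each maximum and each positive part. Theorem 3.3 supplies the design, and the second term of (3.3) is

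$$Y=\Big[\frac1{128}\sum_{k=1}^K R^{a_k-1/2}T_k(z)\Big]_b .$$

It therefore suffices to bound $\operatorname{sd}(Y)$.

*The priors.* We first specify the total of $\mu$ in each group. Under $\pi_0$ all totals are zero. Under $\pi_k$ we choose indices $j_1,\dots,j_B$ independently and uniformly from $\{1,\dots,M\}$. The groups $(k,l,j_l)$ receive the total

$$\theta=\lfloor(1-\gamma)q\sigma\sqrt R\rfloor,$$

and all other groups receive zero.

Within each group, the first $R-1$ entries of $\mu$ are independent and uniform on $\{1,\dots,N^3\}$. The last entry is determined by the total. Thus $\|\mu\|_\infty\le N^5$ for large $m$.

For fixed $\mu$, the sum $S_{klj}(z)$ equals the group total plus $\sigma\sqrt R\,Z_{klj}$, where the $Z_{klj}$ are independent copies of $Z$.

(a): Suppose that all groups with first index $k$ have total zero. Then $T_k(z)>0$ exactly when

$$\sum_l\max_jZ_{klj}>B(1+\gamma)q.$$

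If the $Z_{klj}$ were standard normal, a union bound over the $M^B$ choices of indices would bound this probability by

$$M^B\exp\{-B(1+\gamma)^2q^2/2\}\le M^{-2\gamma B}=O(R^{-2}).$$

The event is monotone in each variable. By (4.1), replacing the $BM$ variables by normal ones, one at a time, changes its probability by $O(MR^{-1/2})$. Consequently

$$b^2P\{T_k(z)>0\}=O(R^{2a_K+\gamma-1/2})\to0. \tag{4.3}$$

On the support of $\pi_0$ this applies to every $k$. Since $0\le Y\le b$, we obtain $EY^2\to0$, which proves (a).

(b): Fix $\mu$ in the support of $\pi_k$. By (4.3), applied to the other first indices, $Y$ differs by $o(1)$ in mean square from

$$Y_k=[R^{a_k-1/2}T_k(z)/128]_b.$$

Since $\theta\le(1+\gamma)q\sigma\sqrt R$, we have $T_k(z)\le\sigma\sqrt R\sum_l\max_j|Z_{klj}|$. Thus $ET_k(z)^2\le\sigma^2RB^2M$, and

$$\operatorname{sd}(Y_k)=O(R^{a_k+\gamma/2}). \tag{4.4}$$

For the lower bound, note first that $T_k(z)=0$ if $Z_{klj}\le(1+\gamma)q$ in every unraised group and $Z_{klj_l}\le2\gamma q$ in every raised group. By (4.1) and a union bound, this has probability tending to one.

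On the other hand, $T_k(z)\ge\sigma\sqrt R$ if $Z_{klj_l}>2\gamma q+2$ for every $l$. For large $m$, each of these $B$ independent events has probability

$$\Phi(-2\gamma q-2)+O(R^{-1/2})=M^{-4\gamma^2+o(1)}\ge M^{-5\gamma^2}.$$

As $B\le2\gamma^{-2}$, they occur together with probability at least $R^{-10\gamma}$.

Any square-integrable variable satisfies $\operatorname{Var}(Y_k)\ge x^2P(Y_k=0)P(Y_k\ge x)$ for $x>0$. Taking $x=\min(1,\sigma/128)R^{a_k}$ gives

$$\operatorname{sd}(Y_k)\ge cR^{a_k-5\gamma} \tag{4.5}$$

for a constant $c>0$. Since $m^{1-2\gamma}\le R\le m$ and $6\gamma<\min(\eta,a_1)$, the bounds (4.4) and (4.5) prove (b).

(c): By Theorem 3.3(a), it is enough to compare the distributions of $z$. Observing $z$ is equivalent to observing the group sums together with the first $R-1$ entries of each group.

Condition on $\xi$ and on the group totals of $\mu$. The sums are then fixed, and the other entries are uniform on a translated box. Their distance from the uniform distribution on the untranslated box is at most $\sum_i|\xi_i|/N^3$. Under every prior, therefore, the distribution of $z$ is within $O(N^{-2})$ of the product of one fixed distribution and the distribution of the sums.

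Under $\pi_0$ and $\pi_k$ the sums differ only in $B$ independent blocks of $M$ sums each. As $B$ is fixed, we need consider only one block. Let $f_0$ be the probability function of $Z$, and let $f_1$ be that of $Z+\theta/(\sigma\sqrt R)$. They are supported on the same lattice because $\theta$ is an integer.

Let $I=[0,(1-\gamma/2)q]$. By Chebyshev's inequality, $f_1(I^c)\to0$. By (4.2), $f_0$ is positive at the lattice points of $I$, and the truncated likelihood ratio $\ell=1_If_1/f_0$ satisfies

$$0\le\ell\le\Lambda,\qquad \Lambda=O\big(M^{(1-\gamma/2)^2}\big).$$

The distribution of the block under $\pi_k$ dominates the measure with density $\bar\ell=M^{-1}\sum_j\ell(x_j)$ relative to $f_0^{\otimes M}$. Under $f_0^{\otimes M}$, the variable $\bar\ell$ has mean $f_1(I)$ and variance at most $\Lambda/M$. The distance between the two block distributions is therefore at most

$$E(1-\bar\ell)_+\le f_1(I^c)+\sqrt{\Lambda/M}\to0.\qquad\square$$

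Together with Lemma 2.1, this determines the limit of (2.1).

**Theorem 4.2.** *Suppose that the errors are lattice with $E\varepsilon_1^4<\infty$. Let $\alpha>0$ be such that $1/(8\alpha)$ is not an integer. Then, for both (1.1) and (1.2),*

$$\lim_{m\to\infty}p_m(\alpha)=\frac1{\lceil1/(8\alpha)\rceil}.$$

*The limit is attained by a procedure that does not use $y$.*

*Proof.* Let $r=\lceil1/(8\alpha)\rceil$, so that $2\alpha(r-1)<1/4<2\alpha r$.

By Lemma 2.1, $\log_m\max(\rho,1)$ lies in $[0,2\alpha r]$ for all large $m$. Choose $i$ uniformly from $\{1,\dots,r\}$ and report $\hat s=m^{(2i-1)\alpha}s_0$. This succeeds with probability at least $1/r$.

For the converse we may assume $r\ge2$. Choose $\eta\in(0,1)$ and $0=a_0<a_1<\dots<a_{r-1}<1/4$ with successive differences greater than $2\alpha+2\eta$, and apply Theorem 4.1. Under $\pi_k$, success implies the event

$$\mathcal E_k=\{|\log_m(\hat s/s_0)-a_k|\le\alpha+\eta\}.$$

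These events are disjoint. Uniformly over all procedures,

$$\sum_{k=0}^{r-1}P_k(\mathcal E_k)\le\sum_{k=0}^{r-1}P_0(\mathcal E_k)+o(1)\le1+o(1).$$

Hence at some $\beta^\circ$ the probability of success is at most $1/r+o(1)$. □

**Remark 4.3: Consequences.** For $\alpha>1/8$ the fixed guess $m^{1/8}s_0$ always succeeds when $m$ is large. For $\alpha<1/8$ no procedure can guarantee success with probability above $1/2+o(1)$. Letting $\alpha$ decrease to zero shows that the guaranteed probability of being correct to within any constant factor tends to zero.

Conservative standard errors are affected in the same way. Take $K=1$ in Theorem 4.1, with $a_1$ close to $1/4$, and suppose that $P(\hat s\ge s)\ge0.95$ for every $\beta^\circ$. Then there is a $\beta^\circ$ with $s<s_0$ at which $\hat s\ge m^{1/4-\eta}s_0$ with probability at least $0.95-o(1)$.

### 4.2 The symmetric two-point case

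In Theorem 4.1 the large variance comes from an event whose probability tends to zero, although only as an arbitrarily small power of $m$. One might therefore try replacing the standard error by a robust measure of spread. For symmetric two-point errors this does not help.

**Theorem 4.4.** *Suppose that the errors equal $\pm\sigma$ with equal probability. There is an absolute constant $c>0$ such that, for all large $m$, there are an admissible $m\times m$ design, values $t$ and $\lambda$, and finitely supported priors $\pi_0,\pi_1$ with $d_{TV}(P_0,P_1)\le1/m$, for which the following hold for both (1.1) and (1.2):*

*(a) $\rho\to0$ uniformly on the support of $\pi_0$.*

*(b) At every $\beta^\circ$ in the support of $\pi_1$, every interval of length $c(m/\log m)^{1/4}s_0$ contains $\beta_1^*$ with probability at most $1/10$.*

*Proof.* After rescaling, $\xi_i$ is uniform on $\{0,1\}$. Apply Theorem 3.3 with $T(w,g)=\sum_ig_i$ and $b=N^{1/4}$, where $N$ is of order $m/\log m$. Let $L=N^4$.

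Under $\pi_0$ take the $\mu_i$ independent and uniform on $\{0,2,\dots,2L-2\}$. Under $\pi_1$ take them independent and uniform on $\{1,3,\dots,2L-1\}$. The $z_i$ are then uniform on $\{0,\dots,2L-1\}$ and on $\{1,\dots,2L\}$ respectively. Hence

$$d_{TV}(P_0,P_1)\le N/(2L)\le1/m.$$

If $\mu_i$ is even, then $h(\mu_i)=h(\mu_i+1)$. Thus $T(z,h(z))$ is non-random at each point of the support of $\pi_0$, and (a) follows from (3.3).

If $\mu_i$ is odd, then $h(\mu_i)=-h(\mu_i+1)$. Thus, at each point of the support of $\pi_1$, $T(z,h(z))$ is a sum of $N$ independent random signs. By (3.3), $(F-c_0)/b$ converges in distribution to $[Z_0/128]_1$, uniformly in $\mu$, where $Z_0$ is standard normal. This limit gives probability less than $0.08$ to every closed interval of length $1/640$. Part (b) follows. □

**Remark 4.5: Errors with a density.** Exact discreteness is not needed. Add to each lattice error an independent, centred variable $\zeta_i$, where the $\zeta_i$ are identically distributed and $|\zeta_i|\le1/16$ in units of the span. Apart from constants, this adds $-\zeta_i(w_i-z_i)/2$ to the objective in the proof of Theorem 3.3. That proof leaves $|w_i-z_i|/32$ of the margin in (3.2) unused, so (3.3) is unchanged. Independent noise cannot increase total variation distance. Hence Theorems 4.1, 4.2 and 4.4 persist for these perturbed errors, which may have a smooth density.

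**Remark 4.6: Scope.** Our designs have $n=m$. Rows of zeros can be appended to reach any $n>m$, since they contain no information about $\beta^\circ$. We have not obtained the lower bounds for designs with bounded condition number. We also do not know whether the logarithm in Theorem 4.4 is necessary, or whether part (b) of that theorem extends to all lattice distributions.

## 5 An example

A weaker form of the phenomenon occurs in a familiar model. Take one covariate, and add an indicator variable for each observation but one. Penalising such indicators is a standard way of treating outliers, and is equivalent to using Huber's loss (see, e.g., She and Owen, 2011). In this section the coefficient of interest has index $0$.

Let the errors be $\pm1$ with equal probability. Let $N$ be the square of an even integer, and put $m=N+1$. Define

$$x_0=\delta e_0+\frac{\kappa}{\sqrt N}\sum_{i=1}^Ne_i,\qquad x_i=e_i\quad(1\le i\le N),$$

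where $\delta=N^{-3/8}$ and $\kappa=\sqrt{1-\delta^2}$. This design is admissible, and $s_0=1/\delta$. We solve (1.2) with $\lambda=1/2$.

**Theorem 5.1.** *In this model there are priors $\pi_0$ and $\pi_1$, supported on vectors with $\beta^\circ_0=\sqrt N$ and $\beta_i^\circ\in\{-2,0,2\}$ for $i\ge1$, such that $d_{TV}(P_0,P_1)\to0$. Throughout the support of $\pi_0$ we have $\rho=1$, while throughout the support of $\pi_1$,*

$$\rho\ge(1-o(1))\,\frac{m^{1/8}}{\sqrt{2\log m}}.$$

*Proof.* For $i\ge1$ put $z_i=\beta_i^\circ+\varepsilon_i$ and $v_i=\operatorname{sign}(z_i)$. Let $U=\sum_iv_i-\sqrt N$ and $D=\delta^2N=N^{1/4}$.

We claim that, if $|U|\le D/2$ and $N$ is large, the solution is

$$\beta_0^*=\sqrt N+d,\qquad\beta_i^*=z_i-\frac{\kappa d}{\sqrt N}-\frac{v_i}{2},$$

where

$$\delta d=\varepsilon_0+\frac{\kappa U}{2\sqrt D}-\frac{\delta}{2(1+\kappa)}. \tag{5.1}$$

Indeed, $|d|/\sqrt N\le1/4+o(1)$, so $\beta_0^*>0$ and $\beta_i^*$ has sign $v_i$. The residuals are $r_0=\varepsilon_0-\delta d$ and $r_i=v_i/2$, and (5.1) is the equation $x_0^Tr=1/2$. These are the optimality conditions for (1.2).

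Let $k=2\lfloor\sqrt N/\log N\rfloor$. Take $\pi_1$ to be uniform on the vectors with exactly $k$ zero entries and $\sum_{i\ge1}\beta_i^\circ=2\sqrt N$. At each such vector $U$ is a sum of $k$ independent random signs, so

$$P(|U|>D/2)\le4k/D^2\to0.$$

By (5.1), $2\sqrt{D/k}\;\delta(\beta_0^*-\sqrt N)$ converges in distribution to a standard normal variable. Variance is lower semicontinuous under such convergence, so $\rho\ge(1-o(1))\sqrt{k/(4D)}$. This is the stated bound.

To define $\pi_0$, draw a sign vector $v$ from its distribution under $P_1$, conditioned on $|U|\le D/2$, and set $\beta_i^\circ=2v_i$. The errors cannot now change any sign. Hence $U$ is fixed, and (5.1) gives $\rho=1$.

The distributions of $v$ under $P_0$ and $P_1$ differ by $o(1)$, so it remains to compare the magnitudes $|z_i|$ given $v$. Under $P_0$ they are independent and uniform on $\{1,3\}$. Under $P_1$ the same is true, except that they equal $1$ on the set $H$ of zero coefficients.

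Given $v$, the set $H$ consists of $(k+U)/2$ positive positions and $(k-U)/2$ negative positions, chosen uniformly. Each sign occurs at least $N/3$ times, so any given $j$ positions all lie in $H$ with probability at most $(3k/N)^j$. If $H'$ is a conditionally independent copy of $H$, the conditional likelihood ratio has second moment

$$E\,2^{|H\cap H'|}\le(1+3k/N)^k\to1 .$$

Since $y$ is a fixed translate of $(\varepsilon_0,z)$, it follows that $d_{TV}(P_0,P_1)\to0$. □

## A Approximating a quadratic programme by the LASSO

We prove Lemma 3.1 by three successive approximations. In each of them the first fitted value converges for every $\varepsilon$ and every $\mu\in\mathcal M$. Fitted values are 1-Lipschitz in $\varepsilon$ and the dimension is fixed, so dominated convergence gives convergence in mean square. The convergence is uniform in $\mu$ because $\mathcal M$ is finite. The three parameters below can therefore be fixed in turn so as to achieve the accuracy $\eta$.

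Repeat inequalities if necessary, so that $m=k+k'+2$. Translate $\mathcal P=\{x:Gx\le a\}$ into the non-negative orthant. The translation is absorbed by $y^\circ$ and $c_0$.

*Non-negative least squares.* Introduce slack variables $\omega\in\mathbb R^{k'}$. For $\delta>0$, fit

$$\big(x',\ \ \delta x'',\ \ (Gx+\omega)/\delta\big),\qquad x\ge0,\ \omega\ge0,$$

by least squares to the response

$$\tilde y=\big(z,\ \ -c/\delta+\varepsilon',\ \ a/\delta+\delta^{-1/2}\mathbf 1+\varepsilon''\big).$$

Here $z=\mu+(\varepsilon_1,\dots,\varepsilon_d)$, and $\varepsilon',\varepsilon''$ are the errors in the other rows. The design is square, block triangular and invertible.

After minimising over $\omega$ and dropping a constant, the objective is

$$\tfrac12\|z-x'\|^2+c^Tx''+\tfrac12\|\delta x''-\varepsilon'\|^2+\frac1{2\delta^2}\big\|(Gx-a-\delta^{1/2}\mathbf 1-\delta\varepsilon'')_+\big\|^2 .$$

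Fix the errors and let $\delta\to0$. Eventually the last term vanishes on $\mathcal P$, so the minimum is bounded above. As $\mathcal P$ is non-empty and bounded, $\max_j(Gx)_j\ge c_1\|x\|$ for some $c_1>0$. The last term therefore keeps the minimisers bounded and forces their limit points into $\mathcal P$.

The third term tends to a constant, uniformly on bounded sets. Hence every limit point solves (3.1). The part $x'$ of a solution is unique by strict convexity, so the first fitted value tends to $\phi(z)$.

*The penalised problem.* Rescale the columns to unit length, which does not change the non-negative least squares fit. Call the resulting matrix $X$, and take $y=\tilde y+\lambda X^{-T}\mathbf 1$.

At the non-negative least squares solution $\beta$, the vector $X^T(\tilde y-X\beta)$ is non-positive and vanishes on the support of $\beta$. Also

$$X^T(y-X\beta)=\lambda\mathbf 1+X^T(\tilde y-X\beta).$$

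Thus $\beta$ solves (1.2) as soon as $2\lambda\ge\|X^T(\tilde y-X\beta)\|_\infty$. This gives the required convergence as $\lambda\to\infty$.

The only non-zero entry in the first row of $X$ is $X_{11}>0$. As $X$ is square, $(A^{-1})_{11}=X_{11}^{-2}$, and so the first fitted value is exactly $F$.

*The constrained problem.* For $0<\tau<1$, append the diagonal block

$$\begin{pmatrix}\sqrt{1-\tau^2}&-\sqrt{1-\tau^2}\\ \tau&\tau\end{pmatrix}$$

to $X$. Give the two new rows the responses $\varepsilon_{m-1}$ and $1+\lambda/\tau+\varepsilon_m$, and put $t=1/\tau$. The enlarged design is admissible. Neither $(A^{-1})_{11}$ nor the penalised estimates of the old coefficients change.

Fix the errors and take $\tau$ small. If the old coefficients have $l^1$ norm $v\le t$, then under (1.1) the last fitted value is at most $\tau(t-v)$. The new rows therefore contribute at least

$$\tfrac12(\lambda/\tau+\varepsilon_m+\tau v)^2$$

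to the objective. Equality is attainable whenever $|\varepsilon_{m-1}|\le\sqrt{1-\tau^2}\,(t-v)$.

Up to a constant, the resulting lower bound for the whole objective, as a function of the old coefficients, is

$$\tfrac12\|y-X\beta\|^2+(\lambda+\tau\varepsilon_m)\|\beta\|_1+\tfrac12\tau^2\|\beta\|_1^2 .$$

As $\tau\to0$ its minimiser stays bounded and tends to the solution of (1.2). Since $t\to\infty$, the lower bound is eventually attained at this minimiser, which is then the old part of the solution of (1.1).

All the shifts of the response made in the three steps are independent of $\mu$. Together they define $y^\circ$. □
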